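# A strongly polynomial greedy algorithm for dual transportation problems with capacity and valuated matroid constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transportation problem; Greedy algorithm; Ascending auction; Supermodularity; Valuated matroid

## Abstract

The dual of the transportation problem can be solved by repeatedly raising the prices of a set of warehouses and never lowering a price. The known rule for choosing the set can take exponentially many steps. We give a rule that reads only the current marginal increments and whose number of steps is polynomial in the numbers of warehouses and demand locations, for all real data. The same holds when each location is served by the bases of a valuated matroid. For a finite polyhedral $L^\natural$-concave objective, the bound is polynomial in the dimension and the number of break hyperplanes. Concavity and supermodularity alone are not enough. We give instances, with one capacity coefficient exponentially close to 1 and all others equal to 1, on which every continuous price path to the optimum that never leaves a priced warehouse underused has exponentially many steps.

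## 1. Introduction

Suppose that one commodity is shipped from warehouses $\mathcal M=\{1,\dots,M\}$ to demand locations $\mathcal N=\{1,\dots,N\}$. Warehouse $i$ has capacity $k_i\ge0$, location $j$ has demand $d_j>0$, and a unit sent from $i$ to $j$ costs $c_{ij}$. We allow forbidden routes ($c_{ij}=\infty$), provided that every location has a permitted one. The transportation problem is

$$
\begin{aligned}
\min_{x\ge0}\quad&\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_j x_{ij}\le k_i\quad\forall i\in\mathcal M,\qquad \sum_i x_{ij}=d_j\quad\forall j\in\mathcal N.
\end{aligned}\tag{1}
$$

With a price $u_i$ on the capacity of warehouse $i$, its dual is

$$
\max_{u\ge0}\ f(u)=-\sum_i k_iu_i+\sum_j d_j\min_i\{c_{ij}+u_i\}.\tag{2}
$$

The classical greedy algorithm for (1) needs a Monge condition on the costs (Hoffman [15]). Liu [18] solves (2) greedily for arbitrary costs: starting at $u=0$, raise together a set of prices with the largest marginal increment. That paper bounds the work in one iteration but not the number of iterations. It closes by suggesting an extension to linear programs with matroid constraints.

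This steepest rule is also the dual ascent of Hassin [14], and it underlies the ascending auctions of Demange et al. [5] and Ausubel [1]. An auctioneer needs an algorithm of this form, because she sees demand only at the current prices and cannot take a price back. The known bounds are pseudo-polynomial. With integer costs and unit steps, the number of rounds is governed by the largest final price (Murota et al. [21]). With maximal steps and suitable tie-breaking, the rule is finite (Fujishige et al. [13]), and it takes $O(MD)$ steps for integer quantities with initial excess demand $D$ (Shioura [24]; see also [2,10]). On the networks of Zadeh [26] it takes exponentially many steps.

Strongly polynomial algorithms of other kinds are well known (Tardos [25], Orlin [22]). They include dual ascent methods [11,17] and extend to problems with multipliers [4], and one has recently been announced for general linear programming [27]. These algorithms do not keep their prices below the least optimal ones. We do not improve their running times. Our question is whether a greedy algorithm can be polynomial at all, and we prove three results.

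1. One greedy rule maximizes every finite polyhedral $L^\natural$-concave function with $K$ break hyperplanes using at most $16M^3(2K+1)(1+\log_2M)$ directions (Theorem 1). For integer quantities, $16M^3(1+\log_2D)$ directions suffice.
2. For (2), and for its extension to valuated matroids, the rule uses $O(M^3(M+N)\log(M+N))$ directions and runs in strongly polynomial time (Theorem 2).
3. If one capacity coefficient in (1) is slightly larger than 1, the dual remains concave and supermodular. Yet every continuous path to the optimum that avoids underused priced warehouses can be exponentially long (Theorem 3).

We know of no earlier polynomial bound for a local ascending rule on (2), and of no earlier exponential lower bound that covers all such rules.

Several ideas are borrowed. Balancing excess demand and measuring progress in the Euclidean norm are due to Devanur et al. [6]. Raising the prices above a gap in the excesses is due to Duan and Mehlhorn [9]; see also Bei et al. [3]. Those papers treat Fisher and exchange markets, and their bounds depend on the size of the numbers. Our step to a strongly polynomial bound is Lemma 6. It plays the role of Tardos's variable fixing [25] for objectives that need not be sums of two-variable terms.

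## 2. The greedy algorithm

In this section $f:\mathbb R^M\to\mathbb R$ is the minimum of finitely many affine functions and satisfies

$$
f(v)+f(w)\le f\big((v+\alpha\mathbf 1)\wedge w\big)+f\big(v\vee(w-\alpha\mathbf 1)\big)\qquad\forall v,w\in\mathbb R^M,\ \alpha\ge0.\tag{3}
$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Such a function is called *polyhedral $L^\natural$-concave*, and the case $\alpha=0$ is supermodularity. The objective of (2) is an example [20]. We maximize $f$ over $u\ge0$.

For $A\subseteq\mathcal M$, let $e_A$ be its indicator vector and write $y(A)=\sum_{i\in A}y_i$. Let $\Delta_u(A)$ be the directional derivative of $f$ at $u$ along $e_A$, and put $E(u)=\max_A\Delta_u(A)$. In (2), $\Delta_u(A)$ is the demand of the locations whose cheapest warehouses all lie in $A$, minus $k(A)$.

A *move* in direction $A$ goes from $u$ to $u+\tau e_A$, with $\tau$ as large as possible subject to $f$ being affine on the segment. A vector $y$ is a *cover* at $u$ if $y(A)\ge\Delta_u(A)$ for all $A$. All lemmas are proved in the Appendix.

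**Lemma 1.** *(1) $\Delta_u$ is supermodular and $\Delta_u(\emptyset)=0$.*

*(2) If $y$ is a cover at $u$, then $f(w)\le f(u)+y\cdot(w-u)$ for all $w\ge u$.*

*(3) Let $v=u+\tau e_A$ with $\tau\ge0$. Then*

$$
\begin{aligned}
\Delta_u(B)+\Delta_v(C)&\le\Delta_u(B\cup C)+\Delta_v(B\cap C)&&\text{if }B,C\subseteq A,\\
\Delta_u(B)+\Delta_v(C)&\le\Delta_u(B\cap C)+\Delta_v(B\cup C)&&\text{if }B,C\supseteq A.
\end{aligned}
$$

We first recall why maximizing $\Delta_u(A)$ is slow. The example is Zadeh's [26], in the form given by Disser and Skutella [7]. We use it again in Section 4.

**Example 1.** Take nodes $s_0,t_0,\dots,s_n,t_n$ and an arc $(s_0,t_0)$ of capacity 1 and cost 0. For $r=1,\dots,n$, add four arcs of capacity $2^{r-1}$:

- $(s_r,s_{r-1})$ and $(t_{r-1},t_r)$, of cost 0;
- $(s_r,t_{r-1})$ and $(s_{r-1},t_r)$, of cost $(2^r-1)/2$.

Put $s=s_n$, $t=t_n$ and $H=2^n$. Write $h_a$ and $c_a$ for the capacity and cost of arc $a$. The arcs of cost 0 form an $s$–$t$ path through all the nodes.

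Make each node a warehouse whose capacity is that of its outgoing arcs, except that $t$ has capacity $H$. Make each arc $a=(p,q)$ a location of demand $h_a$, served by $p$ at cost 0 or by $q$ at cost $c_a$. One extra location has demand $H$ and is served by $s$ at cost 0. Then

$$
f(u)=H(u_s-u_t)-\sum_{a=(p,q)}h_a(u_p-u_q-c_a)^+.
$$

We say that a vector $0\le y\le h$ *fits* $u$ if $y_a=0$ whenever $u_p-u_q<c_a$, and $y_a=h_a$ whenever $u_p-u_q>c_a$.

**Lemma 2.** *The maximum $s$–$t$ flow has value $H$. Suppose that an $s$–$t$ flow of integer value $m$ fits $u$. Then $u_s-u_t\ge m-1$ if $m\ge1$, and $u_s-u_t\le m$ if $m\le H-1$.*

A unit flow fits $u=0$. Let $y$ be a flow of largest value $m$ that fits the current $u$. Then $m$ is an integer, and $f(w)\le(H-m)(w_s-w_t)+c\cdot y$, with equality exactly when $y$ fits $w$. The max-flow min-cut theorem gives $E(u)=H-m$. A steepest move therefore preserves the equality, so $y$ fits both ends of the move and $u_s-u_t$ grows by at most 1. The rule stops only when $m=H$, so it makes at least $2^n-1$ moves.

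The steepest rule looks only at the total overload $E(u)$. We use its distribution among the warehouses as well. Define the *balanced overload* $z(u)$ to be the cover at $u$ of least Euclidean norm. It is the positive part of Fujishige's lexicographically optimal base, and it can be computed by $O(M)$ submodular function minimizations [12,16].

**Lemma 3.** *Let $z=z(u)$. Then $z\ge0$, and $z(L)=\Delta_u(L)$ for every set $L=\{i:z_i>\lambda\}$ with $\lambda\ge0$. In particular, $z(\mathcal M)=E(u)$.*

The *gap* of a nonempty set $A$ is $\min_{i\in A}z_i(u)-\max_{i\notin A}z_i(u)$, where an empty maximum is 0. We call $A$ a *top set* at $u$ if its gap is positive. Top sets are among the sets $L$ of Lemma 3.

**Algorithm 1.**

(1) Initialize $u=0$.

(2) While $z(u)\ne0$, perform the following *iteration*. Choose a set $A$ with the largest gap, and make moves in direction $A$ until $A$ is no longer a top set. If a move has infinite length, stop and report that $f$ is unbounded.

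(3) Return $u$.

The algorithm uses only $\Delta_u$ at the current prices. It carries nothing but $u$ from one iteration to the next.

We call $u\ge0$ *safe* if it maximizes $f$ on the box $[0,u]$. In (2), this means that the demand can be assigned to cheapest warehouses so that each warehouse with a positive price receives at least its capacity.

**Lemma 4.** *Let $A$ be a top set at $u\ge0$, and let $f$ be affine between $u$ and $v=u+\tau e_A$, where $\tau\ge0$.*

*(1) $E(v)\le E(u)$ and $\|z(u)\|^2-\|z(v)\|^2\ge\|z(u)-z(v)\|^2$.*

*(2) If $u$ is the only maximizer of $f$ on $[0,u]$, then $v$ is the only maximizer on $[0,v]$.*

**Lemma 5.** *Let $A$ be a top set at both $u$ and $v=u+\tau e_A$, where $\tau\ge0$. Then $z_i(v)\le z_i(u)$ for $i\in A$, and $z_i(v)\ge z_i(u)$ for $i\notin A$.*

Put $u_0=0$. A hyperplane *cuts* a set if the set has points strictly on both sides of it. A list of hyperplanes $u_i-u_j=b$, with distinct $i,j\in\{0,\dots,M\}$, is a list of *break hyperplanes* if $f$ is affine on every convex set that none of them cuts. Every polyhedral $L^\natural$-concave function has a finite list of this kind [20]. The algorithm does not need to know it. We call the two closed halfspaces bounded by a listed hyperplane its *sides*.

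The next lemma says that the overload cannot fall by a large factor unless the prices enter some side for good.

**Lemma 6.** *Let $U$ be a nonempty finite set of safe points with $E(u)\le\varepsilon$ for all $u\in U$. If $v$ lies in every side that contains $U$, then $E(v)\le M\varepsilon$.*

**Theorem 1.** *Let $f:\mathbb R^M\to\mathbb R$ be polyhedral $L^\natural$-concave. Algorithm 1 passes only through safe prices. It returns the least maximizer of $f$ on $u\ge0$, or correctly reports that $f$ is unbounded. Moreover:*

*(1) For each $\delta>0$, at most $16M^3$ iterations start with $\delta/2<E(u)\le\delta$.*

*(2) If $f$ has a list of $K$ break hyperplanes, there are at most $16M^3(2K+1)(1+\log_2M)$ iterations, each of at most $K+1$ moves.*

**Proof.** By Lemma 4, $E$ never increases, and each point $u$ on the path is the only maximizer of $f$ on $[0,u]$. Each move has positive slope by Lemma 3, so an infinite move proves unboundedness. If $z(u)=0$, then supermodularity and Lemma 1(2) give, for every $w\ge0$,

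$$
f(w)\le f(w\wedge u)+f(w\vee u)-f(u)\le f(w\wedge u)\le f(u).
$$

Equality requires $w\ge u$. Hence a returned vector is the least maximizer. Termination will follow from part (2).

(1) Consider a completed iteration with set $A$ and initial gap $\gamma$. Let $z$, $z^-$ and $z^+$ be the balanced overloads at its start, before its last move, and after its last move.

Put $\lambda=\min_{i\in A}z_i^->0$. Then $z_i^-\ge\lambda$ on $A$ and $z_i^-<\lambda$ off $A$. By Lemma 5, $z_i-z_i^-$ is nonnegative on $A$ and nonpositive off $A$. Since $E$ does not increase,

$$
z^-\cdot(z-z^-)\ge\lambda\big(z(\mathcal M)-z^-(\mathcal M)\big)\ge0.
$$

Thus $\|z\|^2-\|z^-\|^2\ge\|z-z^-\|^2$. Applying Lemma 4(1) to the last move, we obtain

$$
\|z\|^2-\|z^+\|^2\ge\|z-z^-\|^2+\|z^--z^+\|^2\ge\tfrac12\|z-z^+\|^2.
$$

At the end, $A$ is not a top set. So either $z_i^+=0$ for some $i\in A$, or $z_i^+\le z_j^+$ for some $i\in A$ and $j\notin A$. At the start we had $z_i\ge\gamma$ and $z_i-z_j\ge\gamma$. In both cases $\|z-z^+\|^2\ge\gamma^2/2$. Hence $\Phi=\|z\|^2$ falls by at least $\gamma^2/4$.

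There are at most $M$ top sets, and their gaps sum to $\|z\|_\infty$. If $E(u)\le\delta$, then $\Phi\le\delta\|z\|_\infty$, so $\gamma\ge\Phi/(M\delta)$. It follows that $1/\Phi$ grows by at least $1/(4M^2\delta^2)$ before the next iteration. As long as $E(u)>\delta/2$, the Cauchy–Schwarz inequality gives $1/\Phi<4M/\delta^2$. If $q$ iterations start in the given range, then $q-1<16M^3$, as claimed.

(2) Let $u^1,\dots,u^T$ be the starting points of the first $T$ iterations. Let $\mathcal H_l$ be the set of sides that contain all of $u^l,\dots,u^T$. These sets increase with $l$, so the indices split into at most $2K+1$ consecutive blocks on which $\mathcal H_l$ is constant.

If $l\le l'$ are in the same block, then $u^l$ lies in every side that contains $U=\{u^{l'},\dots,u^T\}$. Lemma 6 gives $E(u^l)\le M\,E(u^{l'})$. The values of $E$ in one block are therefore covered by at most $1+\log_2M$ ranges of the form $(\delta/2,\delta]$. Part (1) now bounds $T$.

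Finally, each finite move ends on a break hyperplane that is not parallel to its direction, and a ray meets such a hyperplane at most once. $\square$

**Example 2.** Let

$$
f(u)=-u_1-u_2-10u_3+4\min\{u_1,u_2+1,u_3+5\}+5\min\{u_1,u_3+3\}+2\min\{u_2,u_3+2\}.
$$

At $u=0$ we have $z=(8,1,0)$. The steepest set is $\{1,2\}$, but the largest gap belongs to $\{1\}$. One move leads to $u=(1,0,0)$, where $z=(4.5,4.5,0)$. The second iteration raises $\{1,2\}$. It passes $(3,2,0)$, where $z=(1,1,0)$, and stops at $(5,4,0)$ with $z=0$ and $f=30$.

Theorem 1(1) has the following immediate consequence.

**Corollary 1.** *If all values $\Delta_u(A)$ are integers and $D=E(0)\ge1$, then Algorithm 1 makes at most $16M^3(1+\log_2D)$ iterations.*

This applies to multi-unit auctions of $M$ goods with quasilinear strong substitutes bidders. There $-f$ is Ausubel's Lyapunov function, whose least minimizer is the least Walrasian price vector [1,21]. A continuous price clock thus needs only $O(M^3\log(2D))$ directions, whatever the valuations.

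**Corollary 2.** *Suppose that the costs in (1) are finite, and replace the demand constraint of each location $j$ by the requirement that $(x_{ij})_{i\in\mathcal M}$ be a base of a given polymatroid. On the dual, Algorithm 1 makes $O(M^5N\log(2M))$ iterations, each of $O(M^2N)$ moves.*

Indeed, the minimum of $\sum_i(c_{ij}+u_i)x_{ij}$ over a base polytope is $L^\natural$-concave in $u$ [20]. It is affine wherever the order of the numbers $c_{ij}+u_i$ is fixed, so we may take $K\le N\binom M2$.

## 3. Matroid constraints

Suppose now that a unit of demand at location $j$ needs one unit from each warehouse in some base $S$ of a matroid on $\mathcal M$. This matroid has rank $r_j$ and family of bases $\mathcal B_j$, and using $S$ costs $c_j(S)$. We obtain a linear program that may have exponentially many columns:

$$
\begin{aligned}
\min_{x\ge0}\quad&\sum_j\sum_{S\in\mathcal B_j}c_j(S)x_{jS}\\
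\text{s.t.}\quad&\sum_j\sum_{S\ni i}x_{jS}\le k_i\quad\forall i\in\mathcal M,\qquad\sum_Sx_{jS}=d_j\quad\forall j\in\mathcal N.
\end{aligned}\tag{4}
$$

Its dual is

$$
\max_{u\ge0}\ f(u)=-\sum_ik_iu_i+\sum_jd_j\min_{S\in\mathcal B_j}\{c_j(S)+u(S)\}.\tag{5}
$$

We assume that each $c_j$ is a *valuated matroid* [8]. That is, for all $S,S'\in\mathcal B_j$ and $i\in S\setminus S'$, there is $i'\in S'\setminus S$ such that both exchanged sets are bases and

$$
c_j(S)+c_j(S')\ge c_j(S-i+i')+c_j(S'+i-i').
$$

By the conjugacy theorem of discrete convex analysis [20, Chapter 8], this holds exactly when the corresponding minimum in (5) is supermodular, and in that case it satisfies (3). In rank one all costs qualify, and (5) is (2).

Here we have no short list of break hyperplanes. We use instead a lemma of Goemans, reported by Radzik [23], with entries of any bounded size.

**Lemma 7.** *Let $a\in\mathbb R^p$, and let $y^1,\dots,y^q$ be integer vectors with entries of absolute value at most $R$. If $0<y^{l+1}\cdot a\le\frac12y^l\cdot a$ for all $l<q$, then $q=O(p\log(2pR))$.*

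**Theorem 2.** *Let every $c_j$ be a valuated matroid, with arbitrary real costs. On (5), Algorithm 1 makes $O(M^3(M+N)\log(M+N))$ iterations, each of at most $1+\sum_jr_j$ moves. Given an evaluation oracle and one base for each $c_j$, it finds the least optimal prices, or shows that (4) is infeasible, in strongly polynomial time.*

**Proof.** We have $\Delta_u(A)=-k(A)+\sum_jd_jn_j$, where $n_j$ is the least value of $|S\cap A|$ over the cheapest bases of location $j$ at $u$. Hence every value of $E$ is an integer combination of the $M+N$ numbers $k_i,d_j$, with coefficients of absolute value at most $M$.

Select the first iteration, and then repeatedly select the first one at whose start $E$ is at most half its last selected value. By Lemma 7, we select $O((M+N)\log(M+N))$ iterations. By Theorem 1(1), each accounts for at most $16M^3$ iterations. In a fixed direction the integers $n_j\le r_j$ never increase, and each finite move lowers one of them. This bounds the number of moves.

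The greedy algorithm for valuated matroids [8], with lexicographic tie-breaking, finds a cheapest base $S_j$ with $|S_j\cap A|=n_j$ in strongly polynomial time. So we can evaluate $\Delta_u$ and compute $z(u)$. A base is cheapest if and only if no single exchange improves it [20]. The length of a move is therefore the minimum of

$$
c_j(S_j-i+i')-c_j(S_j)+u_{i'}-u_i
$$

over all $j$ and all exchanges with $i\in S_j\cap A$ and $i'\notin S_j\cup A$.

Every price is an integer combination of costs returned by the oracle. The coefficients grow by at most a constant factor in each move, so for rational data all numbers have polynomial length. If (5) is unbounded, then (4) is infeasible by duality. $\square$

## 4. Concavity and supermodularity are not enough

Let a unit sent from $i$ to $j$ use $a_{ij}>0$ units of capacity. The capacity constraints of (1) become $\sum_ja_{ij}x_{ij}\le k_i$, and the dual objective becomes

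$$
f(u)=-\sum_ik_iu_i+\sum_jd_j\min_i\{c_{ij}+a_{ij}u_i\}.\tag{6}
$$

This function is concave and supermodular, which is the substitutes condition for divisible goods [19]. It need not satisfy (3). Safe prices are defined as before.

Safety is forced on any procedure that raises prices continuously, sees only the local behavior of $f$ along its path, and is correct for all polyhedral concave supermodular objectives. To see this, suppose that the procedure reaches an unsafe $u$. The function $f(w)-Q\sum_i(w_i-u_i-\eta)^+$ is in the same class and agrees with $f$ near the path so far. For large $Q$, its maximizers lie in $[0,u+\eta\mathbf 1]$. For small $\eta>0$, none of them is at least $u$, so the procedure has already failed on this function.

Call the list of the locations' sets of cheapest warehouses the *pattern* at $u$. The next theorem allows curved paths, unequal speeds and full knowledge of the data.

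**Theorem 3.** *For every $n\ge1$ and $0<\theta<2^{-n}$, there is a feasible instance with $2n+2$ warehouses and $4n+2$ locations that has the following properties. Each location has two permitted routes. One coefficient $a_{ij}$ equals $1+\theta$, the others equal 1, and the remaining numbers have $O(n)$ bits. Every continuous path of safe prices from 0 to a maximizer of (6) meets at least $2^n-1$ patterns. If the path is polygonal, it has at least $(2^n-1)/(8n+5)$ segments.*

**Proof.** Take Example 1, and let the extra location also be served by $t$, at cost 0 and with coefficient $1+\theta$. A flow of value $H$ shows that the instance is feasible. The objective is

$$
f(u)=H\min\{u_s,(1+\theta)u_t\}-Hu_t-\sum_{a=(p,q)}h_a(u_p-u_q-c_a)^+.
$$

Every supergradient at $u$ has the form

$$
g=\sum_{a=(p,q)}y_a(e_q-e_p)+\rho e_s+\big(\theta H-(1+\theta)\rho\big)e_t.
$$

Here $y$ fits $u$, $0\le\rho\le H$, and $\rho=0$ if $u_s>(1+\theta)u_t$. In particular,

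$$
0\le g(\mathcal M)=\theta(H-\rho)<1.\tag{7}
$$

At a maximizer, some supergradient satisfies $g\le0$. By (7), $g=0$ and $\rho=H$, so $y$ is an $s$–$t$ flow of value $H$. Lemma 2 gives $u_s-u_t\ge H-1$. By continuity, for each $l=1,\dots,H-1$ the path contains a point $u^l$ with $u^l_s-u^l_t=l-\frac12$.

Fix $u=u^l$, and let $P$ be the set of nodes with positive price. Then $s\in P$. Since $u$ is safe, some supergradient $g$ is nonnegative on $P$. The associated $y$ vanishes on the arcs entering $P$, and $\rho=0$ if $t\notin P$. Thus

$$
0\le g(P)\le\theta H-\sum_{a\text{ leaving }P}y_a,
$$

and less than one unit leaves $P$. If $P\ne\mathcal M$, the path of cost 0 from $s$ through all the nodes leaves $P$ on some arc. That arc is saturated, because $y$ fits $u$, and so it carries at least one unit. This is a contradiction. Hence $P=\mathcal M$ and $g\ge0$.

By (7), the net inflows of $y$ at the nodes other than $s$ and $t$ are nonnegative and sum to less than 1. Consider all vectors that fit $u$ and have nonnegative net inflow at these nodes. They form an integral polytope, by total unimodularity. The minimum over this polytope of the sum of these inflows is a nonnegative integer less than 1, so it is 0. Therefore an integral $s$–$t$ flow fits $u^l$. By Lemma 2, its value must be $l$.

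The pattern determines which flows fit. If $u^l$ and $u^{l'}$ had the same pattern, one integral flow would fit both, and so $l=l'$. This gives $H-1$ patterns.

Along a segment, the set of cheapest warehouses of each location changes at most twice. A segment therefore meets at most $8n+5$ patterns. $\square$

Theorems 1 and 3 show that a polynomial greedy bound depends on condition (3), and does not follow from concavity and supermodularity. We leave open the best exponent of $M$, and whether a polynomial rule exists for (6) when the gain around each cycle either equals 1 or is bounded away from 1.

## Appendix

Throughout, $\eta>0$ is sufficiently small. Since $f$ is polyhedral, $f(u+\eta e_B)=f(u)+\eta\Delta_u(B)$.

**Proof of Lemma 1.** (1) Apply (3) with $\alpha=0$ to $u+\eta e_B$ and $u+\eta e_C$.

(2) The directional derivative $\phi(d)=f'(u;d)$ inherits (3). Let $d\ge0$ have nonempty support $B$ and least positive entry $\alpha$. Applying (3) to $0$ and $d$ gives

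$$
\phi(d)\le\alpha\Delta_u(B)+\phi(d-\alpha e_B).
$$

Induction on the size of the support yields $\phi(d)\le y\cdot d$. By concavity, $f(u+d)\le f(u)+\phi(d)$.

(3) Apply (3) to $u+\eta e_B$ and $v+\eta e_C$. If $B,C\subseteq A$, take $\alpha=\tau$. The resulting points are $v+\eta e_{B\cap C}$ and $u+\eta e_{B\cup C}$. If $B,C\supseteq A$, take $\alpha=0$. The resulting points are $u+\eta e_{B\cap C}$ and $v+\eta e_{B\cup C}$. $\square$

**Proof of Lemma 2.** The arcs leaving $s_r$ have total capacity $2^r$. We show by induction that, for every integer $0\le m\le2^r$, the cheapest $s_r$–$t_r$ flow of value $m$ costs $m(m-1)/2$. This is clear for $r=0$, and it suffices to consider integral flows.

Let $\mu$ be the value of the induced $s_{r-1}$–$t_{r-1}$ flow. Let $b$ and $b'$ be the flows on the two new arcs of positive cost. Then $m=\mu+b+b'$, and the other two new arcs carry $\mu+b$ and $\mu+b'$. So the possible values of $\mu$ are $0,\dots,\min\{m,2^r-m\}$. The least cost for a given $\mu$ is

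$$
\tfrac12\mu(\mu-1)+\tfrac12(m-\mu)(2^r-1).
$$

This decreases in $\mu$ on that range. It equals $m(m-1)/2$ both at $\mu=m$ and at $\mu=2^r-m$, which completes the induction.

A flow that fits $u$ minimizes $\sum_ay_a(c_a-u_p+u_q)$ among all flows. This sum is the cost of the flow minus its value times $u_s-u_t$. Comparison with the cheapest flows of values $m-1$ and $m+1$ gives the two inequalities. $\square$

**Proof of Lemma 3.** Increasing a cover gives a cover, so $z\ge0$. Call $B$ *tight* if $z(B)=\Delta_u(B)$. By Lemma 1(1), tight sets are closed under union and intersection.

If $z_i>0$, some tight set contains $i$, since otherwise $z_i$ could be lowered. Let $T_i$ be the smallest such set. If $j\in T_i$ and $z_j<z_i$, shifting a small amount from $i$ to $j$ would give a cover of smaller norm. Hence $z_j\ge z_i$ on $T_i$, and $L=\bigcup_{i\in L}T_i$ is tight.

Taking $\lambda=0$ gives $z(\mathcal M)\le E(u)$. The reverse inequality holds because $z$ is a nonnegative cover. $\square$

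**Proof of Lemma 4.** Put $z=z(u)$. By Lemma 3, $f(v)=f(u)+\tau z(A)$.

(1) Lemma 1(2) gives $f(v+\eta e_B)\le f(v)+\eta z(B)$, so $z$ is a cover at $v$. Hence $E(v)\le z(\mathcal M)=E(u)$. Since $z(v)$ has least norm in the convex set of covers at $v$, we have $z(v)\cdot(z-z(v))\ge0$. This is the stated inequality.

(2) For $0\le w\le v$, supermodularity and Lemma 1(2) give

$$
f(w)\le f(w\vee u)+f(w\wedge u)-f(u)\le f(w\vee u)\le f(u)+z\cdot\big((w\vee u)-u\big)\le f(v).
$$

Equality in the second step forces $w\ge u$. Since $z$ is positive on $A$, equality in the last step then forces $w=v$. $\square$

**Proof of Lemma 5.** Fix $\lambda\ge0$. Put $\psi(B)=\Delta_u(B)-\lambda|B|$ and $L=\{i:z_i(u)>\lambda\}$, and define $\psi'$ and $L'$ in the same way at $v$. We have

$$
\psi(B)\le\sum_{i\in B}(z_i(u)-\lambda).
$$

By Lemma 3, equality holds for $L$ and for $A$, and these two sets are nested. It follows that $L\cap A$ is the least maximizer of $\psi$ among subsets of $A$, and that $L\cup A$ is the least maximizer among supersets of $A$. The same holds for $\psi'$ and $L'$.

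For $B=L\cap A$ and $C=L'\cap A$, Lemma 1(3) gives

$$
\psi(B)+\psi'(C)\le\psi(B\cup C)+\psi'(B\cap C).
$$

Thus $\psi'(B\cap C)\ge\psi'(C)$, and so $C\subseteq B$.

For $B=L\cup A$ and $C=L'\cup A$, the other inequality of Lemma 1(3) gives $\psi(B\cap C)\ge\psi(B)$, and so $B\subseteq C$. These inclusions hold for every $\lambda\ge0$, which proves the lemma. $\square$

**Proof of Lemma 6.** We work in $\mathbb R^{M+1}$, identify $u$ with $(0,u)$, and put

$$
F(w)=f(w_1-w_0,\dots,w_M-w_0).
$$

By (3), $F$ is supermodular. Adding a multiple of $\mathbf 1$, which we call a *translation*, changes neither $F$ nor membership in a side. For $B\subseteq\mathcal M$, we write $\Delta_w(B)$ for the derivative of $F$ at $w$ along $e_B$.

*Step 1. If $r$ is a coordinatewise maximum of finitely many translates of points of $U$, then $\Delta_r(B)\le\varepsilon$ for all $B\subseteq\mathcal M$.*

Let $\Omega=\{w:w_i\ge w_0\text{ for all }i\}$. This set is closed under $\wedge$, $\vee$ and translation. Put $G(w)=F(w)+\varepsilon w_0$, and call $p\in\Omega$ *good* if it maximizes $G$ on $\{w\in\Omega:w\le p\}$.

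Each $u\in U$ is good. To see this, let $w\in\Omega$ satisfy $w\le u$. Put $\alpha=-w_0\ge0$ and $w'=(w_1+\alpha,\dots,w_M+\alpha)$, so that $0\le w'\le u+\alpha\mathbf 1$. Supermodularity, safety and Lemma 1(2) give

$$
F(w)=f(w')\le f(w'\vee u)\le f(u)+\alpha E(u)\le f(u)+\alpha\varepsilon.
$$

This says that $G(w)\le G(u)$.

Translates of good points are good. If $p$ is good, supermodularity gives $G(w)\le G(w\vee p)$ for every $w\in\Omega$. So if $p$ and $q$ are good and $w\in\Omega$ satisfies $w\le p\vee q$, then

$$
G(w)\le G(w\vee p)\le G(w\vee p\vee q)=G(p\vee q).
$$

Hence $r$ is good. Comparing $r$ with the point $r+\eta e_B-\eta\mathbf 1$ of $\Omega$ gives $\Delta_r(B)\le\varepsilon$.

*Step 2. We split the derivative at $v$ into classes.*

Join two indices $i,j\in\{0,\dots,M\}$ if some listed hyperplane on $i,j$ contains all of $U$. Call the connected components *classes*. Both sides of such a hyperplane contain $U$, so the hyperplane also contains $v$.

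Choose $q$ in the convex hull of $U$ that lies on no other listed hyperplane, and put $v'=v+\eta(q-v)$. Then $v'$ lies in every side that contains $U$, and it lies on exactly those listed hyperplanes that contain $U$. Every affine piece of $F$ that is active at $v'$ is active at $v$. Hence $\Delta_v(A)\le\Delta_{v'}(A)$ for all $A\subseteq\mathcal M$.

Fix $A$. Each listed hyperplane through $v'$ involves a single class. Therefore no listed hyperplane cuts the set of points $v'+\sum_C\tau_Ce_{A\cap C}$, where $C$ ranges over the classes and the $\tau_C\ge0$ are sufficiently small. So $F$ is affine on this set, and

$$
\Delta_v(A)\le\Delta_{v'}(A)=\sum_C\Delta_{v'}(A\cap C).\tag{8}
$$

*Step 3. Each term in (8) is at most $\varepsilon$.*

Fix a class $C$ with $B=A\cap C\ne\emptyset$. By the definition of the classes, we can translate $v'$ and the points of $U$ so that they all agree on $C$. Let $r$ be the coordinatewise maximum of the translated points of $U$, and put $p=v'\vee r$. Since $p\ge v'$, with equality on $B$, supermodularity gives $\Delta_{v'}(B)\le\Delta_p(B)$.

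Consider a listed hyperplane with exactly one index in $B$, and write it as $w_i-w_j=b$ with $i\in B$. We claim that

$$
p_i-p_j\ge b\iff r_i-r_j\ge b.
$$

We have $p_i-p_j=\min\{v'_i-v'_j,\ r_i-r_j\}$, which gives the forward implication. Conversely, $r_i-r_j=\min_{u\in U}(u_i-u_j)$. If this number is at least $b$, then the side $w_i-w_j\ge b$ contains $U$. It therefore contains $v'$, and hence $p$.

By the claim, no such hyperplane cuts the parallelogram

$$
\{r+\sigma(p-r)+\tau e_B:\ 0\le\sigma\le1,\ 0\le\tau\le\eta'\}
$$

when $\eta'>0$ is small. All other listed hyperplanes are parallel to $e_B$. They divide the parallelogram into strips along lines of constant $\sigma$, and $F$ is affine on each strip. Neighboring strips share a segment in direction $e_B$, so they have the same slope in that direction. Thus $\Delta_p(B)=\Delta_r(B)$, which is at most $\varepsilon$ by Step 1.

At most $M$ classes meet $A$, so (8) gives $\Delta_v(A)\le M\varepsilon$. $\square$

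**Proof of Lemma 7.** We may assume $q\ge2$. A positive multiple of $a$ solves the system

$$
(y^l-2y^{l+1})\cdot w\ge0\quad(l<q),\qquad y^q\cdot w\ge1.
$$

The coefficients are integers of absolute value at most $3R$. By Cramer's rule, applied to a minimal face, the system has a solution with $|w_i|\le p!(3R)^p$ for all $i$. For this solution, $2^{q-1}\le y^1\cdot w\le pR\,p!(3R)^p$. Taking logarithms proves the lemma. $\square$

## References

[1] L.M. Ausubel, An efficient dynamic auction for heterogeneous commodities, *Amer. Econ. Rev.* 96 (2006) 602–629.

[2] E. Baldwin, P.W. Goldberg, P. Klemperer, E. Lock, Solving strong-substitutes product-mix auctions, *Math. Oper. Res.* 49 (2024) 1502–1534.

[3] X. Bei, J. Garg, M. Hoefer, Ascending-price algorithms for unknown markets, *ACM Trans. Algorithms* 15 (3) (2019).

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver, L.A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, in: *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

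[5] G. Demange, D. Gale, M. Sotomayor, Multi-item auctions, *J. Polit. Econ.* 94 (1986) 863–872.

[6] N.R. Devanur, C.H. Papadimitriou, A. Saberi, V.V. Vazirani, Market equilibrium via a primal–dual algorithm for a convex program, *J. ACM* 55 (5) (2008).

[7] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, *ACM Trans. Algorithms* 15 (1) (2019).

[8] A.W.M. Dress, W. Wenzel, Valuated matroids: a new look at the greedy algorithm, *Appl. Math. Lett.* 3 (2) (1990) 33–35.

[9] R. Duan, K. Mehlhorn, A combinatorial polynomial algorithm for the linear Arrow–Debreu market, *Inform. Comput.* 243 (2015) 112–132.

[10] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch, L.A. Végh, Faster dynamic auctions via polymatroid sum, arXiv:2310.08454.

[11] T.R. Ervolina, S.T. McCormick, Two strongly polynomial cut cancelling algorithms for minimum cost network flow, *Discrete Appl. Math.* 46 (1993) 133–165.

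[12] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* 5 (1980) 186–196.

[13] S. Fujishige, K. Murota, A. Shioura, Monotonicity in steepest ascent algorithms for polyhedral L-concave functions, *J. Oper. Res. Soc. Japan* 58 (2015) 184–208.

[14] R. Hassin, The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm, *Math. Program.* 25 (1983) 228–239.

[15] A.J. Hoffman, On simple linear programming problems, in: *Convexity*, Proc. Sympos. Pure Math., vol. 7, American Mathematical Society, 1963, pp. 317–327.

[16] S. Iwata, L. Fleischer, S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM* 48 (2001) 761–777.

[17] S. Iwata, S.T. McCormick, M. Shigeno, A strongly polynomial cut canceling algorithm for minimum cost submodular flow, *SIAM J. Discrete Math.* 19 (2005) 304–320.

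[18] F. Liu, A greedy algorithm for solving ordinary transportation problem with capacity constraints, *Oper. Res. Lett.* 45 (2017).

[19] P. Milgrom, B. Strulovici, Substitute goods, auctions, and equilibrium, *J. Econ. Theory* 144 (2009) 212–247.

[20] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[21] K. Murota, A. Shioura, Z. Yang, Time bounds for iterative auctions: a unified approach by discrete convex analysis, *Discrete Optim.* 19 (2016) 36–62.

[22] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm, *Oper. Res.* 41 (1993) 338–350.

[23] T. Radzik, Newton's method for fractional combinatorial optimization, in: *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 1992, pp. 659–669.

[24] A. Shioura, Algorithms for L-convex function minimization: connection between discrete convex analysis and other research fields, *J. Oper. Res. Soc. Japan* 60 (2017) 216–243.

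[25] É. Tardos, A strongly polynomial minimum cost circulation algorithm, *Combinatorica* 5 (1985) 247–255.

[26] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Program.* 5 (1973) 255–266.

[27] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390, 2026.
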